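\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\biboptions{compress}

\begin{document}
\begin{frontmatter}
\title{Fractional Momentum Block Kaczmarz Method and the Limits of Acceleration for Large-Scale Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To find out how far residual-weighted block Kaczmarz methods can be accelerated, we propose a Fractional Momentum Block Kaczmarz (FMBK) method and prove lower bounds for all deterministic methods that use the same directions. Let $\kappa$ be the condition number of the Jacobian matrix. The known iteration bounds under the tangential cone condition grow like $\kappa^2$, while momentum gives $\kappa$ for linear systems. We show that the true exponent lies strictly in between. For every cone constant $\eta<1$ and every fixed ratio of block size to system size, FMBK needs $O(\kappa^{p}\log(\kappa/\varepsilon))$ iterations with $p<2$, without convexity or a Lipschitz Jacobian matrix. Conversely, the exponent $1$ is unattainable for every $\eta>0$. Under a range invariance condition with constant $\eta<1/\sqrt2$ the bounds match, and the optimal exponent is exactly $\pi/(\pi-2\arcsin\eta)$. Stationary schemes with bounded memory, including the heavy-ball and Nesterov methods, cannot improve the exponent $2$ under the tangential cone condition.
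\end{abstract}

\begin{keyword}
Nonlinear Kaczmarz method, Fractional momentum, Tangential cone condition, Optimal complexity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

We study the nonlinear system
\begin{equation}\label{eq:problem}
F(x)=0,
\end{equation}
where $F=(F_1,\dots,F_m)^T:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and has a zero $x_*$. The singular values of $F'(x)$ lie in an interval $[\sigma,L]$, and $\kappa=L/\sigma$. Since $m$ and $n$ are large, we look for iteration bounds that do not depend on them.

Nonlinear Kaczmarz methods \cite{wang2022,zhang2024} use only part of the equations in each step, and their averaged block versions \cite{xiao2024,ye2024} need no pseudoinverse. The Random Greedy Fast Block Kaczmarz (RGFBK) method of Ding and Wang \cite{ding2025} draws $\alpha$ equations uniformly, keeps the set $\mathcal I_k$ of the $\beta$ largest residuals among them, and combines these with a weight vector $\omega_k$. For the residual weights $\omega_k=F_{\mathcal I_k}(x_k)$ it reads
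\begin{equation}\label{eq:rgfbk}
x_{k+1}=x_k-\gamma\frac{\|F_{\mathcal I_k}(x_k)\|^2}{\|d_k\|^2}\,d_k,\qquad
d_k=F'_{\mathcal I_k}(x_k)^TF_{\mathcal I_k}(x_k).
\end{equation}
When $\beta=m$, $d_k$ is the Landweber direction \cite{hns1995}. Under the tangential cone condition, the one-step estimate of \cite{ding2025} gives relative error $\varepsilon$ after $O((m/\beta)\kappa^2\log(1/\varepsilon))$ iterations.

For linear systems and $\beta=m$, momentum \cite{polyak1964,nesterov1983} replaces $\kappa^2$ by $\kappa$. Several works have tried to carry this gain over to \eqref{eq:problem}. Ding, Wang and Zou \cite{ding2026} add adaptive momentum to the block method and observe large savings, but their rate theorem \cite[Theorem 3.10]{ding2026} restricts the size of the block condition numbers and of the momentum parameter. Hubmer and Ramlau \cite{hubmer2017} prove convergence of two-point gradient methods under the cone condition, without an accelerated rate. Accelerated rates are known when $\|F\|^2$ has a Lipschitz gradient and is convex or quasar-convex \cite{hubmer2018,hinder2020}. Such rates involve second derivatives of $F$, which the cone condition does not control. To our knowledge, it has remained open whether the cone condition itself permits acceleration of these methods.

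In this paper, we show that it permits a fractional acceleration and no more. Nonlinearity and block selection both turn the weighted residual away from that of a fixed linear system, by an angle $\theta<\pi/2$. The exponent of $\kappa$ belonging to this angle is
\begin{equation}\label{eq:p}
p(\theta)=\frac{\pi}{\pi-\theta}\in(1,2).
\end{equation}
We attain it by averaging the directions $d_k$ with a power-law kernel (Theorem \ref{thm:upper}). This covers the hypotheses and the sampling rule of \cite{ding2025}. We then prove lower bounds of the same form for all deterministic methods (Theorem \ref{thm:lower}). Under range invariance the two exponents coincide (Corollary \ref{cor:exact}). Finally, we show that a stationary method needs unbounded memory to obtain any exponent below $2$ (Theorem \ref{thm:memory}).

Several ingredients come from elsewhere. A fractional integrator is Bode's device for a phase margin that does not depend on the gain \cite{bode1945}, and fractional flows were used to accelerate linear regularization in \cite{zhanghofmann2019}. Our convergence proof is a small-gain argument \cite{zames1966}; see \cite{lessard2016,gannot2022} for frequency-domain analyses of gradient methods. Conformal maps are the classical tool for linear problems with complex spectra \cite{eiermann1985,azizian2020}. The adaptive rotation in Section \ref{sec:lower} follows Nemirovsky \cite{nemirovsky1992}, and local modifications near the query points appear in \cite{jordan2023}. Under the restricted secant inequality with an upper error bound, no acceleration is possible at all \cite{guille2022}.

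Section \ref{sec:method} constructs the FMBK method and proves its convergence rate. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:end} concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $A^\dagger$ is the Moore--Penrose pseudoinverse, and $[m]=\{1,\dots,m\}$. A subscript $\mathcal I\subset[m]$ selects entries of a vector or rows of a matrix. Ties in the greedy rule are broken by the index. For $\eta\in(0,1)$ we put $\Gamma=(1+\eta)/(1-\eta)$. Complex powers are principal values.

\section{The FMBK method}\label{sec:method}

We keep the index sets and the directions $d_k$ of \eqref{eq:rgfbk} and change only the update. Heavy-ball momentum convolves the directions with the Taylor coefficients of $(1-\rho z)^{-1}$. We use a power $s\in(0,1)$ of such a kernel. Given $\theta\in(0,\pi/2)$, set
\begin{equation}\label{eq:par}
s=1-\frac{2\theta}{\pi},\qquad
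a=\left(\frac{1-\sin\theta}{192\,\kappa^2}\right)^{1/(1+s)},\qquad
\delta=\frac{sa}{3},\qquad \rho=1-\delta .
\end{equation}
Then $a<1/4$. Since $2/(1+s)=p(\theta)$, we have $\delta=C_\theta\,\kappa^{-p(\theta)}$, where $C_\theta>0$ depends only on $\theta$. Define $b_j$ by $\sum_{j\ge0}b_jz^j=(1+a-\rho z)^{-s}$, that is,
\begin{equation}\label{eq:b}
b_0=(1+a)^{-s},\qquad b_j=\frac{\rho\,(j-1+s)}{(1+a)\,j}\,b_{j-1}.
\end{equation}
Adding one extrapolation step leads to Algorithm \ref{alg}.

\begin{algorithm}
\caption{Fractional Momentum Block Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, integers $1\le\beta\le\alpha\le m$, bounds $\sigma,L$, angle $\theta$, scale $c>0$
\State Define $\rho$ and $b_j$ by \eqref{eq:par} and \eqref{eq:b}, and put $g_{-1}=0$.
\For{$k=0,1,2,\dots$}
\State Draw a uniformly random $\alpha$-subset of $[m]$, independently of the past.
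\State Let $\mathcal I_k$ consist of its $\beta$ indices with the largest $|F_i(x_k)|$.
\State Compute $d_k=F'_{\mathcal I_k}(x_k)^TF_{\mathcal I_k}(x_k)$ and $g_k=\sum_{j=0}^kb_jd_{k-j}$.
\State Update $x_{k+1}=x_k-(2g_k-\rho g_{k-1})/(64cL^2)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses the following hypotheses.

\begin{assumption}\label{as}
$F$ is continuously differentiable, $F(x_*)=0$, and $\sigma\|h\|\le\|F'(x)h\|\le L\|h\|$ for all $x,h\in\mathbb{R}^n$, with $\sigma>0$. In addition, one of the following holds for all $x,x',h\in\mathbb{R}^n$.
\begin{itemize}
\item[(C)] Componentwise tangential cone condition, with $0<\eta<1$:
\[|F_i(x)-F_i(x')-F_i'(x)(x-x')|\le\eta\,|F_i(x)-F_i(x')|,\qquad i\in[m].\]
\item[(T)] Tangential cone condition, with $0<\eta<1$:
\[\|F(x)-F(x')-F'(x)(x-x')\|\le\eta\,\|F(x)-F(x')\|.\]
\item[(R)] Range invariance condition, with $0<\eta<1/\sqrt2$:
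\[\|(F'(x)-F'(x_*))h\|\le\eta\,\|F'(x_*)h\|.\]
\end{itemize}
\end{assumption}

Condition (C) with $\eta<1/2$ is the one assumed in \cite{ding2025}. It implies (T) for $F$ and for every block $F_{\mathcal I}$. Condition (R) says that $F'(x)=R_xF'(x_*)$ with $\|R_x-I\|\le\eta$. Condition (T) and this factorization are the standard tools for convergence and for convergence rates, respectively, of the Landweber iteration \cite{hns1995}.

We first show that each condition yields an angle.

\begin{pro}\label{pro:angle}
Let Assumption \ref{as} hold, and choose $\theta$ and $c$ as follows.
\begin{itemize}
\item[(i)] Under (C) with any $\alpha,\beta$, or under (T) with $\beta=m$, let $\cos\theta=\Gamma^{-2}\sqrt{\beta/m}$ and $c=\Gamma^2/(1-\eta)$.
\item[(ii)] Under (R) with $\beta=m$, let $\theta=2\arcsin\eta$ and $c=(1-\eta^2)/(1-2\eta^2)$.
\end{itemize}
Put $A=\sqrt c\,F'(x_*)$. Then, at every $x$, the direction $d=F'_{\mathcal I}(x)^TF_{\mathcal I}(x)$ satisfies
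\begin{equation}\label{eq:sector}
d=A^T\big(A(x-x_*)+u\big),\qquad \mathbb E\|u\|^2\le\sin^2\theta\,\|A(x-x_*)\|^2 .
\end{equation}
Moreover, (T) with $\eta\le1/4$ implies (R) with constant $2\eta/(1-\eta)$.
\end{pro}

\begin{proof}
Write $J=F'(x_*)$ and $y=J(x-x_*)$. It suffices to find $w$ with
\begin{equation}\label{eq:w}
d=J^Tw,\qquad \mathbb E\|w-cy\|^2\le c^2\sin^2\theta\,\|y\|^2,
\end{equation}
because $u=(w-cy)/\sqrt c$ then satisfies \eqref{eq:sector}.

Assume (T) and fix $h$. Applied to the pair $(x_*,x_*+th)$, (T) shows that $F(x_*+th)/t$ is bounded as $t\to\infty$. Let $v$ be a limit point. Apply (T) to $(x,x_*+th)$, divide by $t$, and pass to the limit. This gives $\|F'(x)h-v\|\le\eta\|v\|$ for every $x$, including $x_*$. Hence
\begin{equation}\label{eq:compare}
\Gamma^{-1}\|Jh\|\le\|F'(x)h\|\le\Gamma\|Jh\|,\qquad \|(F'(x)-J)h\|\le\frac{2\eta}{1-\eta}\|Jh\|.
\end{equation}
The second inequality proves the last assertion.

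(i) Let $w=(J^\dagger)^Td$. Then $J^Tw=d$, and $w=Jh$ for some $h$. By \eqref{eq:compare},
\[\|w\|^2=\langle d,h\rangle\le\|F_{\mathcal I}(x)\|\,\|F'(x)h\|\le\Gamma\|F_{\mathcal I}(x)\|\,\|w\|.\]
The cone condition for the block at $(x,x_*)$ gives
\[\langle w,y\rangle=\langle d,x-x_*\rangle\ge(1-\eta)\|F_{\mathcal I}(x)\|^2 .\]
Therefore $\|w\|^2\le c\langle w,y\rangle$, and $\|w-cy\|^2\le c^2\|y\|^2-c\langle w,y\rangle$. The block carries at least the fraction $\beta/\alpha$ of the squared residual of the sample, so $\mathbb E\|F_{\mathcal I}(x)\|^2\ge(\beta/m)\|F(x)\|^2$. Also $\|y\|\le(1+\eta)\|F(x)\|$, by (T) at $(x_*,x)$. Thus
\[\mathbb E\langle w,y\rangle\ge\frac{\beta}{m}\,\frac{1-\eta}{(1+\eta)^2}\|y\|^2=c\cos^2\theta\,\|y\|^2,\]
and \eqref{eq:w} follows.

(ii) Let $r=F(x)$ and $w=r+((F'(x)-J)J^\dagger)^Tr$. Then $J^Tw=d$ and $\|w-r\|\le\eta\|r\|$. Integrating (R) along the segment from $x_*$ to $x$ gives $\|r-y\|\le\eta\|y\|$. Since $c-1=\eta^2/(1-2\eta^2)$,
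\[\|r-cy\|^2+(c-1)\|r\|^2=c\|r-y\|^2+c(c-1)\|y\|^2\le2\eta^2c^2\|y\|^2 .\]
By the Cauchy--Schwarz inequality,
\[\|w-cy\|^2\le\big(\|r-cy\|+\eta\|r\|\big)^2\le\Big(1+\frac{\eta^2}{c-1}\Big)2\eta^2c^2\|y\|^2=4\eta^2(1-\eta^2)c^2\|y\|^2 .\]
This is \eqref{eq:w}, since $\sin^2\theta=4\eta^2(1-\eta^2)$.
\end{proof}

The derivation of \eqref{eq:compare} did not use $\sigma$ or $L$. So under (C) or (T) these bounds exist as soon as $F'(x_*)$ has full column rank, as is assumed in \cite{ding2025}.

The next lemma is the property for which the kernel was chosen.

\begin{lem}\label{lem:freq}
With the parameters \eqref{eq:par}, let
\[\varphi(z)=\frac{64\,(1-z)(1+a-\rho z)^s}{z\,(2-\rho z)}.\]
Then $|\varphi(z)+\lambda|\ge\lambda\sin\theta$ whenever $0<|z|<1/\rho$ and $\kappa^{-2}\le\lambda\le1$.
\end{lem}

\begin{proof}
Put $v=1-\rho z$ and $r=|v|$. Then $|1-v|<1$, so $0<r<2$ and $\operatorname{Re}v>r^2/2$, and
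\[\varphi=\frac{64\,(v-\delta)(v+a)^s}{1-v^2}.\]

If $r\le a$, then
\[|\varphi|\le64\cdot\frac{4a}{3}\cdot2a^s\cdot\frac{16}{15}\le192\,a^{1+s}\le(1-\sin\theta)\lambda,\]
and the claim follows.

If $r\ge1/4$, then $|v-\delta|\ge2r/3$ and $|v+a|^s\ge\min(r,1)$. Hence
\[|\varphi|\ge\frac{128}{3}\cdot\frac{r\min(r,1)}{1+r^2}\ge\frac{128}{51}>2,\]
and $|\varphi+\lambda|\ge1\ge\lambda$.

Finally, let $a<r<1/4$. By symmetry we may take $\operatorname{Im}v\ge0$. We have
\begin{align*}
\arg(v-\delta)-\arg v&=\int_0^\delta\frac{\operatorname{Im}v}{|v-t|^2}\,dt\le\frac{\delta\operatorname{Im}v}{r(r-\delta)}\le\frac{sa\operatorname{Im}v}{2r^2},\\
\arg v-\arg(v+a)&=\int_0^a\frac{\operatorname{Im}v}{|v+t|^2}\,dt\ge\frac{a\operatorname{Im}v}{r(r+a)}\ge\frac{a\operatorname{Im}v}{2r^2}.
\end{align*}
Thus $0\le\arg(v-\delta)+s\arg(v+a)\le(1+s)\arg v$. Furthermore, $\arg v\le\arccos(r/2)\le\pi/2-r/2$ and $|\arg(1-v^2)|\le\arcsin r^2\le r/2$. It follows that $|\arg\varphi|\le(1+s)\pi/2=\pi-\theta$. The distance from $-\lambda$ to this sector is $\lambda\sin\theta$.
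\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption \ref{as} hold, and let $\alpha,\beta,\theta,c$ be as in Proposition \ref{pro:angle}. Then, for every $x_0$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:rate}
\mathbb E\|x_k-x_*\|^2\le\left(\frac{8\kappa}{\delta^2\sin\theta}\right)^2(1-\delta)^k\,\|x_0-x_*\|^2,\qquad\delta=C_\theta\,\kappa^{-p(\theta)} .
\end{equation}
In particular, $O(\kappa^{p(\theta)}\log(\kappa/\varepsilon))$ iterations give relative root-mean-square error $\varepsilon\le1/2$. The implied constant depends only on $\theta$.
\end{thm}

\begin{proof}
Let $y_k=A(x_k-x_*)$. By \eqref{eq:sector}, applied conditionally on the past, $d_k=A^T(y_k+u_k)$ with $\mathbb E\|u_k\|^2\le\sin^2\theta\,\mathbb E\|y_k\|^2$. Projecting $u_k$ onto the range of $A$ preserves both properties.

Take the component along a left singular vector of $A$. The square of its singular value is $cL^2\lambda$ with $\kappa^{-2}\le\lambda\le1$. For the formal series $y(z)=\sum y_kz^k$ and $u(z)=\sum u_kz^k$ of this component, the update reads
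\[y(z)=\frac{y_0}{1-z}-\frac{\lambda}{\varphi(z)}\big(y(z)+u(z)\big).\]
Solving for $y(z)$ gives
\begin{equation}\label{eq:loop}
y(z)=S_\lambda(z)\,y_0-T_\lambda(z)\,u(z),\qquad T_\lambda=\frac{\lambda}{\lambda+\varphi},\quad S_\lambda=\frac{1-T_\lambda}{1-z}.
\end{equation}
By Lemma \ref{lem:freq}, $T_\lambda$ is analytic and bounded by $1/\sin\theta$ in $|z|<1/\rho$. Since $T_\lambda(1)=1$, $S_\lambda$ is analytic there as well. Since $T_\lambda(0)=0$, the Schwarz lemma applies to $T_\lambda$. On the circle $|z|=\rho^{-1/2}$ we therefore have
\[|T_\lambda|\le\frac{\rho^{1/2}}{\sin\theta},\qquad|S_\lambda|\le\frac{2}{(\rho^{-1/2}-1)\sin\theta}\le\frac{4}{\delta\sin\theta}.\]

For a random sequence $(f_j)$ put $\|f\|_{(k)}^2=\sum_{j=0}^k\rho^{-j}\,\mathbb E\|f_j\|^2$. By Parseval's identity, convolution with the Taylor coefficients of $T_\lambda$ multiplies this norm by at most the maximum of $|T_\lambda|$ on the circle. The same holds for $S_\lambda$. The bounds are uniform in $\lambda$, so \eqref{eq:loop} yields, for the full vectors,
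\begin{equation}\label{eq:gain}
\|y\|_{(k)}\le\frac{4\|y_0\|}{\delta\sin\theta}+\frac{\rho^{1/2}}{\sin\theta}\|u\|_{(k)}\le\frac{4\|y_0\|}{\delta\sin\theta}+\Big(1-\frac\delta2\Big)\|y\|_{(k)} .
\end{equation}
These norms are finite, because there are finitely many sample paths of length $k$. Hence
\[\rho^{-k}\,\mathbb E\|y_k\|^2\le\|y\|_{(k)}^2\le\Big(\frac{8}{\delta^2\sin\theta}\Big)^2\|y_0\|^2 .\]
The condition number of $A$ is at most $\kappa$, which gives \eqref{eq:rate}.
\end{proof}

As written, Algorithm \ref{alg} stores all past directions. For fixed $\theta$, $O(\log^2(2\kappa))$ vectors suffice. For $|z|\le1/\rho$, the point $\zeta=1+a-\rho z$ satisfies $\operatorname{Re}\zeta\ge a$ and $|\zeta|\le3$, and
\[\zeta^{-s}=\frac{\sin\pi s}{\pi}\int_{-\infty}^{\infty}\frac{e^{(1-s)t}}{\zeta+e^t}\,dt .\]
The integrand is analytic for $|\operatorname{Im}t|\le\pi/4$, decays exponentially, and has absolute integral $O(|\zeta|^{-s})$ on each horizontal line of this strip. By \cite[Theorem 5.1]{trefethen2014}, the trapezoidal rule with step of order $1/\log(1/\nu)$, truncated to $|t|=O(\log(1/(a\nu)))$, has relative error at most $\nu$. Each node contributes one ordinary momentum vector. In the proof above, this change of kernel adds to $u$ a sequence of norm at most $\nu\|y+u\|_{(k)}\le2\nu\|y\|_{(k)}$. For $\nu=\delta\sin\theta/8$, the factor $1-\delta/2$ in \eqref{eq:gain} becomes at most $1-\delta/4$. Thus \eqref{eq:rate} holds with an extra factor $4$.

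\section{Lower bounds}\label{sec:lower}

We now ask whether a different use of the same directions can do better. In this section $\alpha=m$, so that $d_k$ is determined by $x_k$. A \emph{residual-weighted method} is any deterministic rule that knows $m,n,\sigma,L,\eta$ and computes $x_{k+1}$ from
\[\big(x_j,\ F(x_j),\ d_j\big),\qquad j=0,\dots,k .\]
Memory and arithmetic are unrestricted, and the steps need not lie in the span of the directions. This includes \eqref{eq:rgfbk}, Algorithm \ref{alg}, and all adaptive momentum, nonlinear conjugate gradient and Anderson schemes built on these data. By translation we take $x_0=0$.

The first lemma shows that every such method is slow when its answers come from a rotated linear field.

\begin{lem}\label{lem:oracle}
Let $\theta\in(0,\pi/2)$, $\kappa_0>1$, $k\ge1$ and $q=(\kappa_0^{p(\theta)}-1)/(\kappa_0^{p(\theta)}+1)$. There exist $n$, a unit vector $\hat x\in\mathbb{R}^n$, a symmetric matrix $A$ with spectrum in $[1/\kappa_0,1]$, and a matrix $Q$ that is a direct sum of an identity block and plane rotations through angles in $[-\theta,\theta]$, with the following property. For every method, every $c_1>0$ and every matrix $\Xi$ with $n$ columns, there is an orthogonal matrix $U$ such that the answers
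\begin{equation}\label{eq:answers}
\Xi y_j\ \text{ for }F(x_j),\qquad c_1U^TAQy_j\ \text{ for }d_j,\qquad\text{where }y_j=A(Ux_j-\hat x),
\end{equation}
produce iterates with $\|x_j-U^T\hat x\|\ge q^k$ for all $j\le k$.
\end{lem}

\begin{proof}
Let $\mu=\kappa_0^{-2}$, and let $\Lambda$ be the closed lens in which $|\arg((z-\mu)/(1-z))|\le\theta$. It has half-angle $\theta$ at its vertices $\mu$ and $1$, and it lies in the disc with diameter $[\mu,1]$. Hence $\mu\le|z|\le1$ and $|\arg z|\le\theta$ on $\Lambda$. The map
\[t=\frac{1-W}{1+W},\qquad W=\Big(\frac{z-\mu}{z-1}\Big)^{p(\theta)/2},\]
takes the exterior of $\Lambda$ conformally onto the unit disc, with $\infty\mapsto0$ and $0\mapsto q$. Let $\Psi$ be its inverse.

If $P$ is a polynomial of degree at most $k$, then $t^kP(\Psi(t))$ is analytic in the disc and continuous on its closure. The Poisson inequality at $t=q$ gives a probability measure on $\partial\Lambda$, independent of $P$, for which the integral of $|P|^2$ is at least $q^{2k}|P(0)|^2$. This integral involves only finitely many moments. By Carath\'eodory's theorem, there are points $z_1,\dots,z_N\in\partial\Lambda$ and weights $w_l\ge0$ of sum one such that
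\begin{equation}\label{eq:poly}
\sum_lw_l|P(z_l)|^2\ge q^{2k}\qquad\text{whenever }\deg P\le k,\ P(0)=1 .
\end{equation}
Identify $\mathbb{R}^n$ with $\mathbb{C}^N\oplus\mathbb{R}^k$, and let $e_1,\dots,e_k$ be the standard basis of the second summand. Put
\[A=\operatorname{diag}(|z_l|^{1/2})\oplus I,\qquad Q=\operatorname{diag}(z_l/|z_l|)\oplus I,\qquad\hat x=(\sqrt{w_l})_l\oplus0 .\]
Then $M=AQA=\operatorname{diag}(z_l)\oplus I$. Let $V_j$ be the real span of $M\hat x,\dots,M^j\hat x,e_1,\dots,e_j$. By \eqref{eq:poly}, $\operatorname{dist}(\hat x,V_k)\ge q^k$.

We build $U$ as a linear isometry on a growing subspace. Suppose that it is defined on the span of $x_0,\dots,x_j,d_0,\dots,d_{j-1}$ and has image in $V_j$. This is true for $j=0$. The vector $f=c_1M(Ux_j-\hat x)$ lies in $V_j+\mathbb{R}M^{j+1}\hat x$. If $f$ is not yet in the image, we map a unit vector orthogonal to the domain to the normalized component of $f$ orthogonal to the image. We then answer with $\Xi y_j$ and $d_j=U^{-1}f$, and the method returns $x_{j+1}$. If $x_{j+1}$ is not in the domain, we map its normalized orthogonal component to $e_{j+1}$, which is orthogonal to the current image. The image now lies in $V_{j+1}$.

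After $k$ steps we extend $U$ to an orthogonal matrix. The answers agree with \eqref{eq:answers}, and $Ux_j\in V_k$ for all $j\le k$.
\end{proof}

The rotated field is not a gradient field. The second lemma shows that finitely many of its values can still be matched by a nonlinear system, with an arbitrarily small loss in the cone constant.

\begin{lem}\label{lem:interp}
Let $y_1,\dots,y_N\in\mathbb{R}^n$ be distinct. Let $B,B_1,\dots,B_N$ be matrices at distance at most $\eta_0$ from $I$, where $\eta_0<\eta<1$. Then there is a $C^\infty$ map $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ with
\[\Phi(0)=0,\qquad\Phi(y_j)=By_j,\qquad\Phi'(y_j)=B_j,\qquad\sup_y\|\Phi'(y)-I\|\le\eta .\]
If $B=I$, then $\Phi$ also satisfies the inequality in (T) with constant $\eta$.
\end{lem}

\begin{proof}
Fix a small $\nu>0$. Choose $r>0$ so that the balls of radius $r$ about the $y_j$ have mutual distances at least $2r/\nu$, and so that none of them contains $0$ unless it is centered there. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$, with $|t\chi'(t)|\le\nu$. A slowly varying function of $\log t$ has these properties. Define
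\[\Phi(y)=By+\sum_j\chi(\|y-y_j\|)\,(B_j-B)(y-y_j).\]
The interpolation conditions hold. At each point, $\Phi'$ is within $2\nu$ of a convex combination of $B$ and one $B_j$. Hence $\|\Phi'-I\|\le\eta_0+2\nu\le\eta$ for small $\nu$.

Now let $B=I$, take $y\ne y'$, and put $h=y-y'$. We claim that there are a matrix $E=B_j-I$ and numbers $0\le t'\le t\le1$ with
\begin{equation}\label{eq:secant}
\|\Phi'(y)-I-tE\|\le\nu,\qquad\|\Phi(y)-\Phi(y')-(I+t'E)h\|\le\nu\|h\| .
\end{equation}
If the points lie in two different balls, take the ball $j$ of $y$, $t=\chi(\|y-y_j\|)$ and $t'=0$. The second error is then at most $2r\le\nu\|h\|$. Otherwise at most one ball $j$ is involved. Let $r_1\le r_2$ be the distances of the two points from $y_j$, and take $t=\chi(\|y-y_j\|)$ and $t'=\chi(r_2)$. The second error is zero if $r_1=0$, and otherwise at most
\[r_1\big(\chi(r_1)-\chi(r_2)\big)\le\nu r_1\log(r_2/r_1)\le\nu(r_2-r_1)\le\nu\|h\| .\]
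This proves \eqref{eq:secant}. Put $D=1-t'\eta_0\ge1-\eta_0$, and note that $t-t'\le D$. Then
\[\frac{\|\Phi(y)-\Phi(y')-\Phi'(y)h\|}{\|\Phi(y)-\Phi(y')\|}\le\frac{\eta_0D+2\nu}{D-\nu},\]
which is at most $\eta$ once $\nu$ is small in terms of $\eta_0$ and $\eta$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\kappa_0=\kappa/(2\Gamma)>1$, and consider one of the following cases.
\begin{itemize}
\item[(i)] Condition (T), $\beta=m$ and $\theta=\arcsin\eta$.
\item[(ii)] Condition (R), $\beta=m$ and $\theta=2\arcsin\eta$.
\item[(iii)] Condition (C), $\beta=\lceil\tau m\rceil$ with fixed $\tau\in(0,1]$, and $\sin\theta=\eta\tau^3/200$.
\end{itemize}
For every residual-weighted method and every $k$, there are $m$, $n$ and a $C^\infty$ system satisfying Assumption \ref{as} with that condition such that $x_0\neq x_*$ and
\begin{equation}\label{eq:lower}
\|x_k-x_*\|\ge\frac12\left(\frac{\kappa_0^{p(\theta)}-1}{\kappa_0^{p(\theta)}+1}\right)^k\|x_0-x_*\| .
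\end{equation}
\end{thm}

\begin{proof}
By continuity, the factor $1/2$ allows us to replace $\theta$ by a slightly smaller angle, which we again call $\theta$. Multiplying $F$ by a constant fixed in advance changes $\sigma$ and $L$ by the same factor, so we only track their ratio.

Take $n,A,Q,\hat x$ from Lemma \ref{lem:oracle}. In each case we choose $\Xi$ and $c_1$, and the lemma provides $U$ and the nonzero points $y_0,\dots,y_{k-1}$. We list these points without repetition. Put $y(x)=A(Ux-\hat x)$ and $x_*=U^T\hat x$. It suffices to construct an admissible system with zero $x_*$ that gives the answers \eqref{eq:answers} at $x_0,\dots,x_{k-1}$. The method is deterministic, so it then produces the same iterates. We shall use the inequality
\begin{equation}\label{eq:disc}
|e^{i\psi}\cos\vartheta-1|\le\sin\vartheta\qquad\text{for }|\psi|\le\vartheta\le\pi/2 .
\end{equation}

(i) Choose $\Xi=I$ and $c_1=\cos\theta$. Apply Lemma \ref{lem:interp} with $B=I$ and $B_j=\cos\theta\,Q^T$. This is allowed by \eqref{eq:disc}, since $\sin\theta<\eta$. The system $F(x)=\Phi(y(x))$ satisfies (T), because (T) is invariant under affine changes of the variable. The singular values of $F'=\Phi'AU$ lie in $[(1-\eta)/\kappa_0,1+\eta]$. Finally,
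\[F(x_j)=y_j,\qquad F'(x_j)^TF(x_j)=\cos\theta\,U^TAQy_j .\]

(ii) Let $Q^{1/2}$ be obtained by halving the rotation angles. Choose $\Xi=B=\cos(\theta/2)\,Q^{1/2}$ and $c_1=\cos^2(\theta/2)$. Apply Lemma \ref{lem:interp} with $B_j=B^T$, and with the additional node $0$ carrying the matrix $I$. This is allowed because $\sin(\theta/2)<\eta$. For $F(x)=\Phi(y(x))$ we have $F'(x_*)=AU$ and $F'(x)=\Phi'(y(x))F'(x_*)$. So (R) holds, with the same singular value bounds as in (i). Moreover,
\[F(x_j)=By_j,\qquad F'(x_j)^TF(x_j)=U^TAB^2y_j=c_1U^TAQy_j .\]

(iii) Here the rotation has to be produced by rescaling individual rows. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb{R}^n$, and let $\Xi$ have the rows $\xi_i^T/\sqrt m$, $i\in[m]$. Put $\nu=\frac12\sin\theta$. There is $c_0\in[\tau,1]$ such that, almost surely, the following hold for all large $m$.
\begin{itemize}
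\item[(a)] Any $n$ rows are linearly independent, and the singular values of $\Xi$ lie in $[2/3,4/3]$.
\item[(b)] $kn\le\tau m/10$ and $kn\max_{i\le m}\|\xi_i\|^2\le\nu m$.
\item[(c)] For every unit vector $h$, at most $\tau m/5$ indices satisfy $|\langle\xi_i,h\rangle|<\tau/5$.
\item[(d)] For every $y$, the set $\mathcal I$ of the $\beta$ largest entries of $|\Xi y|$ satisfies $\|\Xi_{\mathcal I}^T\Xi_{\mathcal I}y-c_0y\|\le\nu\|y\|$.
\end{itemize}
Properties (a) and (b) are elementary. Property (c) is the Glivenko--Cantelli theorem for slabs, whose probability here is strictly less than $\tau/5$. For (d), the convex functions $\max_{|\mathcal I|=\beta}\|\Xi_{\mathcal I}y\|^2$ converge to $c_0\|y\|^2$ on a countable dense set, by the law of large numbers and rotational invariance. Their subgradients, which include $2\Xi_{\mathcal I}^T\Xi_{\mathcal I}y$, therefore converge to $2c_0y$ uniformly on the unit sphere \cite[Theorems 10.8 and 24.5]{rockafellar1970}.

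Fix such a $\Xi$ and choose $c_1=c_0\cos\theta$. For $y=y_j$ and its block $\mathcal I$, we seek $u_{ij}\in[-\eta/2,\eta/2]$ with
\begin{equation}\label{eq:match}
\frac1m\sum_{i\in\mathcal I}(1+u_{ij})\langle\xi_i,y\rangle\,\xi_i=c_1Qy .
\end{equation}
We treat the points in order. If $(\Xi y_j)_i=(\Xi y_l)_i$ for some $l<j$, we set $u_{ij}=u_{il}$. By (a), this fixes at most $kn$ indices. Let $\mathcal I'$ consist of the other indices in $\mathcal I$. By (b), (d) and \eqref{eq:disc}, equation \eqref{eq:match} requires the sum $m^{-1}\sum_{i\in\mathcal I'}u_{ij}\langle\xi_i,y\rangle\xi_i$ to equal a given vector of norm at most
\[(\sin\theta+2\nu)\|y\|\le\eta\tau^3\|y\|/100 .\]
The attainable sums form a compact convex set. By (b) and (c), its support function at a unit vector $h$ is
\[\frac{\eta}{2m}\sum_{i\in\mathcal I'}|\langle\xi_i,y\rangle|\,|\langle\xi_i,h\rangle|\ge\frac\eta2\Big(\frac\tau5\Big)^2\Big(\tau-\frac{2\tau}5-\frac\tau{10}\Big)\|y\|=\frac{\eta\tau^3}{100}\|y\| .\]
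The set therefore contains the required vector. All $u_{ij}$ that are still undefined are set to zero.

For each $i$, Lemma \ref{lem:interp} in dimension one, with $B=1$, gives a function $\Phi_i$ that fixes the nodes $(\Xi y_j)_i$ and has the slopes $1+u_{ij}$ there. Put $F_i(x)=\Phi_i((\Xi y(x))_i)$. This system satisfies (C), and the ratio of its singular value bounds is at most $2\Gamma\kappa_0=\kappa$. We have $F(x_j)=\Xi y_j$, and \eqref{eq:match} gives $d_j=c_1U^TAQy_j$.
\end{proof}

In case (iii) the rows of $F'$ are bounded away from zero. Thus, for $\eta<1/2$, these systems satisfy all hypotheses of \cite{ding2025}.

Let $N(\kappa,\varepsilon)$ be the least $k$ for which some residual-weighted method achieves $\|x_k-x_*\|\le\varepsilon\|x_0-x_*\|$ on all systems of a given class, in all dimensions. Since $\log\frac{t+1}{t-1}\le\frac2{t-1}$, estimate \eqref{eq:lower} gives
\[N(\kappa,\varepsilon)\ge\tfrac12\big(\kappa_0^{p(\theta)}-1\big)\log\frac1{2\varepsilon}.\]
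Together with Theorem \ref{thm:upper}, this proves the main result.

\begin{cor}\label{cor:exact}
Let $\kappa\ge4\Gamma$ and $\varepsilon\le1/\kappa$. The implied constants below depend only on $\eta$ and $\tau$.
\begin{itemize}
\item[(i)] Under (R) with $\beta=m$,
\[N(\kappa,\varepsilon)=\Theta\Big(\kappa^{\frac{\pi}{\pi-2\arcsin\eta}}\log\frac1\varepsilon\Big),\]
and the FMBK method attains this order.
\item[(ii)] Under (T) with $\beta=m$, or under (C) with $\beta=\lceil\tau m\rceil$, there are $1<p_-\le p_+<2$, depending only on $\eta$ and $\tau$, such that
\[\kappa^{p_-}\log\frac1\varepsilon\lesssim N(\kappa,\varepsilon)\lesssim\kappa^{p_+}\log\frac1\varepsilon .\]
Under (T) one can take $p_-=\pi/(\pi-\arcsin\eta)$, and $p_+=1+4\eta/\pi+O(\eta^2)$ as $\eta\to0$.
\end{itemize}
\end{cor}

For example, at $\eta=1/2$ the exponent is exactly $3/2$ under (R) and at least $6/5$ under (T).

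The restriction to residual weights matters. Let $m=n$ and let (T) hold with $\eta<1/2$. If $\|F(x)+F'(x)h\|\le t\|F(x)\|$, then (T) gives
\[\|F(x+h)\|\le\frac{\eta+t}{1-\eta}\|F(x)\|,\]
which is a contraction for small $t$. Conjugate gradients find such an $h$ with $O(\kappa)$ products by $F'(x)$ and $F'(x)^T$. So the truncated Newton method (see \cite{hanke1997}) has exponent $1$, even on the square systems of Theorem \ref{thm:lower}(i). It escapes the lower bound because it evaluates $F'(x)^T\omega$ for weights $\omega$ other than the residual.

It remains to explain why Algorithm \ref{alg} needs a long kernel. Consider a stationary method
\begin{equation}\label{eq:stationary}
x_{k+1}=x_k-\sum_{j=0}^kh_jd_{k-j},
\end{equation}
where $H(z)=\sum_jh_jz^j$ is a real rational function of degree at most $\ell$ that may depend on $\sigma,L,\eta$. Such a method stores $\ell$ momentum vectors. The heavy-ball and Nesterov methods with constant parameters have $\ell=1$.

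\begin{thm}\label{thm:memory}
Let $\beta=m$, and fix $\sigma,L,\eta$. Suppose that, for some $K$ and $\varrho\in(0,1)$, the method \eqref{eq:stationary} satisfies $\|x_k-x_*\|\le K\varrho^k\|x_0-x_*\|$ for all $k$ and all systems obeying Assumption \ref{as} with (T). Then
\[1-\varrho\le C^{\ell+1}\kappa^{-2},\]
where $C$ depends only on $\eta$. In particular, a rate $1-\varrho\gtrsim\kappa^{-p}$ with $p<2$ requires $\ell=\Omega(\log\kappa)$.
\end{thm}

\begin{proof}
Let $\theta=\arcsin(\eta/2)$, $\mu=(\Gamma/\kappa)^2$ and $\Sigma=\{\lambda:\mu\le|\lambda|\le1,\ |\arg\lambda|\le\theta\}$. We may assume $\mu<1/4$, since otherwise the claim is trivial.

For $\lambda\in\Sigma$, use the construction of Theorem \ref{thm:lower}(i) on $\mathbb{R}^2=\mathbb{C}$, with $A=|\lambda|^{1/2}$, $Q=\lambda/|\lambda|$ and $U=I$. It shows that any finite number of iterates for the field $d=\lambda(x-x_*)$ also arise from an admissible system, up to a fixed positive factor in $d$ that we absorb into $H$. The errors for this field are therefore $O(\varrho^k)$. For initial error $1$, their generating function is
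\[\frac{\psi}{(1-z)(\psi+\lambda)},\qquad\psi=\frac{1-z}{zH(z)},\]
and it must be analytic in $|z|<1/\varrho$. Hence $\psi$ vanishes at $z=1$ and omits $-\Sigma$ in this disc. It also has a pole at $z=0$.

Regard $\psi$ as a function of $t=(1-\varrho z)/(1+\varrho z)$. It has degree at most $\ell+1$, omits $-\Sigma$ for $\operatorname{Re}t>0$, vanishes at $t_0=(1-\varrho)/(1+\varrho)$, and has a pole at $t=1$. Choose an interval $\mathcal J\subset[t_0,1]$ on which $2\mu\le|\psi|\le1/2$, with these two values taken at its ends. Let $t_i$, $i\geq1$, be the finite nonzero zeros and poles of $\psi$, counted with multiplicity, and put
\[e(r)=\sum_{i\ge1}\min\Big(\frac r{|t_i|},\frac{|t_i|}r\Big),\qquad\text{so that}\qquad\int_0^\infty e(r)\,\frac{dr}r\le4(\ell+1).\]
We claim that, with $C_1=80/(\theta\sin\theta)$,
\begin{equation}\label{eq:slope}
|r\psi'(r)/\psi(r)|\le1+C_1e(r),\qquad r\in\mathcal J .
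\end{equation}

Suppose first that $e(r)\le\theta/10$. Factoring $\psi$ gives an integer $j$ with $|t\psi'(t)/\psi(t)-j|\le2e(r)$ on $|t|=r$. On the right half of this circle, $|\psi|$ stays within the factor $\exp(\pi e(r))<2$ of $|\psi(r)|$, and hence in $[\mu,1]$. If $|j|\ge2$, the argument of $\psi$ sweeps an interval of length at least $2\pi-2\pi e(r)>2\pi-2\theta$ there, so $\psi$ meets $-\Sigma$. Thus $|j|\le1$, and \eqref{eq:slope} holds.

Suppose next that $e(r)>\theta/10$. In $|t-r|<r$, the function $\psi/|\psi(r)|$ omits the disc of radius $\frac12\sin\theta$ about $-1$. So $(1+\psi/|\psi(r)|)^{-1}$ is analytic and bounded by $2/\sin\theta$ there. Cauchy's estimate gives $|r\psi'(r)/\psi(r)|\le8/\sin\theta\le C_1e(r)$.

Integrating \eqref{eq:slope} over $\mathcal J$ with respect to $dr/r$ yields
\[\log\frac1{4\mu}\le\log\frac1{t_0}+4C_1(\ell+1).\]
Therefore $1-\varrho\le2t_0\le8\mu\exp(4C_1(\ell+1))$, as required.
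\end{proof}

\section{Concluding remarks}\label{sec:end}

Under the tangential cone condition, residual-weighted block Kaczmarz methods can be accelerated by a power of the condition number, but deterministic ones cannot reach the complexity of the linear case. The FMBK method obtains such a gain with the random greedy directions of RGFBK, and under range invariance its exponent $\pi/(\pi-2\arcsin\eta)$ is optimal. For stationary methods under (T), $\Omega(\log\kappa)$ stored vectors are necessary for any gain in the exponent, and $O(\log^2\kappa)$ are sufficient.

The results have limits. Under (T) and (C) the optimal exponent is bracketed but not determined. The lower bounds concern deterministic methods, and they use systems whose size depends on $k$ and whose second derivatives are large. The FMBK method needs bounds for $\sigma$, $L$ and $\eta$. Its constants have not been optimized, and we report no numerical experiments.

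\end{document}
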